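\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\polaris}{\textsc{Polaris}}
\newcommand{\spara}[1]{\medskip\noindent\textbf{#1}}

\title{Edge Swaps Connect the $k$-Edge-Connected Multigraphs\\
with Prescribed Degrees and Joint Color Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \polaris{} null model of Preti et al.\ consists of the vertex-colored multigraphs, loops allowed, with a given degree sequence and a given Joint Color Matrix (JCM). It is explored by double edge swaps that preserve the JCM. We ask whether these swaps still reach every state when the network must stay connected.

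They do, at every level of edge-connectivity. For each $k\ge1$, two $k$-edge-connected multigraphs in the model that differ in $\delta$ edges are joined by at most $34k\delta$ swaps, with all intermediate multigraphs $k$-edge-connected. There is no assumption on the degrees, the coloring, or the JCM. The proof contains Kotzig's theorem on Euler tours as the case where all degrees are two. For simple graphs we prove reachability when the degrees within each color differ by at most one, which covers every joint degree matrix, and we show that it can fail when they differ by two.

Short paths do not imply fast mixing. We give an instance with $n+1$ colors and $2n$ edges on whose connected states every chain with uniform stationary distribution needs $e^{\Omega(n)}$ steps to mix, if it replaces at most $n/4$ edges per step.
\end{abstract}

\section{Introduction}\label{sec:intro}

Studies of polarization represent a debate as a network whose vertices are colored by side. To decide whether a feature of such a network is surprising, one compares it with random networks that share its basic properties. Preti, Riondato, Gionis, and De Francisci Morales~\cite{polaris} proposed to fix the degrees and the Joint Color Matrix (JCM), which counts the edges between each pair of colors. Their samplers rest on one structural theorem: any two multigraphs with these data are joined by double edge swaps that preserve the JCM.

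This model forgets whether the network is connected. Measures built on random walks, such as the controversy score of Garimella et al.~\cite{garimella}, are normally evaluated on a connected network, and a sample that falls into pieces is a poor reference for them. Without colors there is a standard remedy: reject every swap that disconnects the graph~\cite{viger}. It is sound because, by a theorem of Taylor~\cite{taylor}, the remaining swaps still reach all connected realizations.

Is the same remedy sound when the JCM is prescribed? Colors make the question much more rigid. Two edges can be swapped only at endpoints of equal color, and a color may have as few as two vertices. The uncolored problem can be solved without touching any edge that the two graphs share~\cite{bousquet}. With colors, one may have to remove all but one of the shared edges at the same time (Section~\ref{sec:slow}).

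Our main contribution is a positive answer for every degree sequence, coloring, and JCM, and for $k$-edge-connectivity with any $k$ (Theorem~\ref{thm:main}). For fixed $k$, the number of swaps is linear in the number of edges in which the two multigraphs differ, which is optimal up to a constant factor. The same method handles simple graphs whose color classes are nearly regular (Theorem~\ref{thm:simple}). In particular, it extends the known irreducibility theorem for joint degree matrices to their connected and $k$-edge-connected realizations.

These results yield an ergodic sampler for the connected null model (Corollary~\ref{cor:sampler}). We also show its limit. When the number of colors grows, the connectivity constraint alone can make every local sampler exponentially slow (Theorem~\ref{thm:slow}).

\section{Related Work}\label{sec:related}

Swap chains for a fixed degree sequence are surveyed by Fosdick et al.~\cite{fosdick}. Polynomial mixing for all degree sequences has recently been obtained for simple bipartite graphs~\cite{fu} and for simple graphs~\cite{openai}. These results involve neither a JCM constraint nor connectivity. For connected graphs without colors, Taylor~\cite{taylor} proved irreducibility, and Bousquet and Mary~\cite{bousquet} found swap sequences between loopless multigraphs whose length is linear in the symmetric difference.

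The JCM is also known as the partition adjacency matrix. Irreducibility on multigraphs, with no connectivity constraint, is proved in~\cite{polaris}, and a version in the language of Markov bases is due to Almendra-Hern\'andez, De Loera, and Petrovi\'c~\cite{almendra}. On simple graphs it fails, already for two colors~\cite{skeleton}; see also~\cite{almendra}. The exception that has received most attention is the joint degree matrix, where the color of a vertex is its degree. There, swaps do connect the simple realizations~\cite{amanatidis,czabarka}. Amanatidis, Green, and Mihail~\cite{amanatidis} also decide when a connected realization exists.

Contracting each color class to a point gives a multigraph that depends only on the JCM. The members of the null model are thus its \emph{detachments} with prescribed degrees. Nash-Williams~\cite{nashwilliams} determined when a $k$-edge-connected detachment exists, and our main theorem is the reconfiguration counterpart of his. For degrees all equal to two, that counterpart is Kotzig's theorem on Euler tours~\cite{abrham,kotzig}. We know of no earlier treatment of the general case.

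Three of our tools have precedents. Splitting a vertex by a balanced coloring of its incident edges is standard in work on detachments, e.g.,~\cite{bahmanian}. Jord\'an~\cite{jordan} studied splitting off edges in two graphs simultaneously, which is close in spirit to Lemma~\ref{lem:common}. Our use of rooted orientations for vertices of degree one follows the correspondence between orientations and break divisors~\cite{abks}. The proofs below do not depend on these papers.

\section{Preliminaries}\label{sec:prelims}

Multigraphs are undirected and may have parallel edges and loops. A loop adds two to the degree $d(v)$ of its vertex. For $X\subseteq V$, let $c(X)$ be the number of edges with exactly one end in $X$. A multigraph is \emph{$k$-edge-connected} if $c(X)\ge k$ whenever $\varnothing\ne X\ne V$. Thus $k=1$ means connected, and $k=0$ is no condition. We write $S-a+b$ for $(S\setminus\{a\})\cup\{b\}$.

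\subsection{The null model and its swaps}

Fix a vertex set $V$ and a coloring $\lambda$ of $V$. The \emph{JCM} of a multigraph on $V$ records, for each unordered pair of colors, possibly equal, the number of edges whose ends have those colors. Let $\Z$ be the set of multigraphs on $V$ with given degrees $(d(v))_{v\in V}$ and a given JCM, and let $m$ be their number of edges. For $G,H\in\Z$, put
\[
  \delta(G,H)=|E(G)\setminus E(H)|,
\]
where the difference is one of multisets.

\begin{definition}[JDES~\cite{polaris}]
A \emph{double edge swap} replaces two distinct edges $(u,w),(v,z)$ with $(u,z),(v,w)$. It is a \emph{JDES} if it leaves the JCM unchanged. This happens exactly when $\lambda(u)=\lambda(v)$ or $\lambda(w)=\lambda(z)$.
\end{definition}

\subsection{Stubs and placements}

It is convenient to keep the edges fixed and move their ends. Take $m$ abstract edges, each made of two \emph{stubs}, which we call \emph{mates}. Color the stubs as the JCM prescribes.

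\begin{definition}[Placement]
A \emph{placement} assigns each stub to a vertex of its color, so that each vertex $v$ receives $d(v)$ stubs. An \emph{exchange} interchanges the vertices of two stubs of the same color. Two placements \emph{disagree} on a stub if they assign it to different vertices.
\end{definition}

A placement determines a member of $\Z$, and we apply graph terminology to it accordingly. An exchange either performs a JDES or leaves the multigraph unchanged.

\begin{fact}\label{fact:labels}
Any $G,H\in\Z$ have placements that disagree on at most $2\delta(G,H)$ stubs.
\end{fact}

Indeed, we can use the same abstract edge for each shared edge. The remaining edges of $G$ and $H$ can be matched by their pairs of colors, because the JCMs are equal.

\section{A Null Model for Connected Colored Multigraphs}\label{sec:model}

Let $\Z_k$ be the set of $k$-edge-connected members of $\Z$. We study the state graph on $\Z_k$ in which two multigraphs are adjacent when they differ by one JDES.

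\subsection{Connectivity of \texorpdfstring{$\Z_k$}{Zk} via JDESs}

The full proofs of all theorems are in Appendix~\ref{ax:proofs}.

\begin{theorem}\label{thm:main}
Let $k\ge1$. For every coloring, degree sequence, and JCM, any $G,H\in\Z_k$ are joined by a sequence of at most $34k\,\delta(G,H)$ JDESs that stays in $\Z_k$.

More precisely, two $k$-edge-connected placements that disagree on $N$ stubs are joined by at most $17kN$ exchanges through $k$-edge-connected placements. The sequence can be found in time polynomial in $m$.
\end{theorem}

The proof modifies both placements until they meet. If a stub sits at $u$ in one and at $v$ in the other, we redistribute the stubs of $u$ and $v$ in a way that is acceptable to both. Each placement has $k$ edge-disjoint $u$--$v$ paths, whose ends form a matching on these stubs. The union of two matchings is bipartite, and this provides the redistribution when $d(u)$ and $d(v)$ are almost equal. An uncrossing argument extends it to all degrees of at least two.

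That step can fail when $u$ is a leaf and $v$ has large degree, which is possible only for $k=1$. We remove those disagreements by a separate global procedure, which reverses cycles in a rooted orientation.

A JDES replaces two edges, so at least $\delta(G,H)/2$ swaps are always needed. The sequence in Theorem~\ref{thm:main} is therefore within a factor $68k$ of the shortest one, even if the shortest one is allowed to leave $\Z_k$.

With one color and $k=1$, we recover Taylor's theorem for multigraphs with loops. At the other extreme, take a connected Eulerian multigraph, regard its vertices as colors, and split each of them into vertices of degree two. A connected placement is then an Euler tour with labeled visits, and an exchange that preserves connectivity reverses a closed subtrail. So any two Euler tours are related by such reversals, which is Kotzig's theorem.

\subsection{Simple graphs}

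The sequences above may pass through loops and parallel edges. Both can be avoided when the color classes are nearly regular.

\begin{theorem}\label{thm:simple}
Let $k\ge0$, and suppose that $|d(u)-d(v)|\le1$ whenever $\lambda(u)=\lambda(v)$. Let $\Delta$ be the maximum degree. Any two simple graphs $G,H\in\Z_k$ are joined by at most $4\Delta\,\delta(G,H)$ JDESs through simple graphs in $\Z_k$.
\end{theorem}

The proof uses the two matchings again, after including all $u$--$v$ paths of length one or two among the paths that define them. Coloring each vertex by its degree gives the following consequence, whose case $k=0$ is the theorem of~\cite{amanatidis,czabarka}.

\begin{corollary}\label{cor:jdm}
Fix the degree of each vertex, a joint degree matrix, and $k\ge0$. The simple $k$-edge-connected realizations are connected under the swaps that preserve the joint degree matrix.
\end{corollary}

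The hypothesis of Theorem~\ref{thm:simple} cannot be relaxed to a difference of two. The next example is a cyclic obstruction of the kind used in~\cite{almendra}.

\begin{example}
Take three colors. Color $i$ has a vertex $u_i$ of degree one and a vertex $v_i$ of degree three, and two edges join each pair of distinct colors. In a simple realization, each pair of colors needs an edge with a leaf as an end. There are three pairs and three leaves, so there are exactly two simple realizations. Both contain the triangle $v_1v_2v_3$. One attaches every $u_i$ to $v_{i+1}$, and the other attaches every $u_i$ to $v_{i-1}$. They are connected and differ in three edges, so no swap joins them.
\end{example}

\subsection{A sampling algorithm}

Consider any Metropolis--Hastings sampler whose proposals are JDESs and which proposes each JDES with positive probability, such as \textsc{Polaris-B}~\cite{polaris}. Make it lazy, by staying in place with probability $1/2$.

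\begin{corollary}\label{cor:sampler}
Let $k\ge1$ and let the target distribution $\pi$ have support exactly $\Z_k$. From any starting state in $\Z_k$, the sampler converges to $\pi$.
\end{corollary}

Indeed, proposals that leave $\Z_k$ are rejected, and all others are accepted with positive probability. The chain is reversible with respect to $\pi$, aperiodic because it is lazy, and irreducible by Theorem~\ref{thm:main}.

Testing a proposal does not require a global minimum cut. An exchange between $u$ and $v$ affects only the cuts that separate $u$ from $v$, so $k$ augmenting-path searches suffice, in total time $O(km)$.

\section{A Slowly Mixing Instance}\label{sec:slow}

Let $n\ge8$. Color $0$ has a single vertex $q$ of degree $n$. Each color $i\in\{1,\dots,n\}$ has a leaf $u_i$ and a vertex $v_i$ of degree two. The JCM prescribes one edge between colors $0$ and $i$, and one between colors $i$ and $i+1$, where $1,\dots,n$ are arranged cyclically. There are no other edges, so $m=2n$.

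A member of $\Z$ is described by a word in $\{\mathsf l,\mathsf s,\mathsf r\}^n$. Its $i$-th letter is $\mathsf l$, $\mathsf s$, or $\mathsf r$ according to whether $u_i$ is joined to color $i-1$, color $0$, or color $i+1$. A JDES that changes the multigraph changes one letter, and every such change is possible. Without the connectivity constraint, the state graph is therefore a product of $n$ triangles.

\begin{theorem}\label{thm:slow}
In this instance, $\Z_1$ consists of the words that contain exactly one of the two letters $\mathsf l$ and $\mathsf r$. Every ergodic Markov chain on $\Z_1$ that has the uniform stationary distribution and replaces at most $n/4$ edges per step has mixing time, to total variation distance $1/4$, at least $e^{n/8}/4$.
\end{theorem}

Thus $\Z_1$ consists of two hypercubes, each missing the corner $\mathsf s^n$, and one can pass between them only near that corner. For example, $\mathsf l^n$ and $\mathsf r^n$ share exactly the $n$ edges $(q,v_i)$. Every JDES sequence between them inside $\Z_1$ visits a state that has only one of these edges.

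\section{Conclusion}\label{sec:concl}

Prescribing the JCM is compatible with prescribing any lower bound on edge-connectivity. The usual swaps remain irreducible on multigraphs, and distances grow by a factor $O(k)$ at most. Irreducibility also holds for simple graphs with nearly regular color classes, including all joint degree matrices. Mixing, however, can be exponentially slow.

We leave three questions open. Can the factor $k$ in Theorem~\ref{thm:main} be removed? Does the connected chain mix rapidly when the number of colors is bounded, or when there are no leaves? What happens for vertex-connectivity?

\appendix
\section{Missing Proofs}\label{ax:proofs}

\subsection{Redistributing the stubs of two vertices}

Fix a $k$-edge-connected placement $G$ and two distinct vertices $u,v$ of the same color. Let $W$ be the set of stubs at $u$ or $v$. An edge with both stubs in $W$ is \emph{inner}, and so are its stubs. For $S\subseteq W$, let $G_S$ be the multigraph obtained by putting $S$ at $u$ and $W\setminus S$ at $v$. We allow $|S|\ne d(u)$. Call $S$ \emph{valid} if $G_S$ is $k$-edge-connected.

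Let $G^\circ$ be obtained by deleting $u$ and $v$ and giving each stub of $W$ its own endpoint, which we identify with the stub. A \emph{linkage} is a set of $k$ disjoint pairs in $W$ that are joined by $k$ edge-disjoint paths of $G^\circ$. A set \emph{separates} a matching if it contains exactly one element of each pair.

\begin{fact}\label{fact:valid}
The following are equivalent: $S$ is valid; every $u$--$v$ cut of $G_S$ has at least $k$ edges; $S$ separates some linkage.
\end{fact}

\begin{proof}
A cut with $u$ and $v$ on the same side has the same size in $G_S$ as in $G$. This gives the first equivalence. The second is Menger's theorem.
\end{proof}

\begin{fact}\label{fact:two}
For any two matchings on $W$, some set $U$ separates both. If one of them has $\lfloor|W|/2\rfloor$ pairs, we can take $|U|=\lfloor|W|/2\rfloor$.
\end{fact}

\begin{proof}
The union of two matchings is bipartite. Take a smaller side of a bipartition of $W$.
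\end{proof}

\begin{lemma}\label{lem:move}
Two valid sets $S,S'$ of equal size are joined by at most $|S\setminus S'|+6k$ exchanges through valid sets.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ separate linkages $M$ and $M'$, and let $U$ separate both. Call an integer $u$--$v$ flow in $G_U$ \emph{proper} if it has value $k$, respects unit capacities, and uses no loop and no edge in a direction entering $u$ or leaving $v$. Directing the paths of $M$ and $M'$ from $U$ to $W\setminus U$ gives proper flows $\psi$ and $\psi'$.

A proper flow uses a set $A\subseteq U$ of $k$ stubs at $u$ and a set $B\subseteq W\setminus U$ of $k$ stubs at $v$. Say that $T\subseteq W$ \emph{fits} the flow if $A\subseteq T$ and $B\cap T=\varnothing$. A path decomposition of the flow gives a linkage that pairs $A$ with $B$, so every fitting set is valid.

Starting from $S$, make at most $k$ exchanges, each within a pair of $M$, to reach a set $T$ that fits $\psi$. All sets on the way separate $M$.

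Decompose the circulation $\psi'-\psi$ into simple cycles that traverse each edge in the direction of the circulation. Add them to $\psi$ one at a time. The flow on each edge changes monotonically from its value in $\psi$ to its value in $\psi'$, so all intermediate flows are proper. A cycle through $u$ replaces one $a\in A$ by some $a'$, and a cycle through $v$ replaces one $b\in B$ by some $b'$. By monotonicity, at most $2k$ cycles meet $\{u,v\}$.

After such a cycle, the only possible violations of fitting are $a'\notin T$ and $b'\in T$. If both occur, exchange $a'$ and $b'$. If only the first occurs, exchange $a'$ and $a$. If only the second occurs, exchange $b'$ and $b$. In each case the new set fits the new flow.

After at most $3k$ exchanges in total, $T$ fits $\psi'$ and $|T\setminus S'|\le|S\setminus S'|+3k$. Both $T$ and $S'$ separate $M'$. We finish with $|T\setminus S'|$ exchanges, each within a pair of $M'$ or between two stubs not covered by $M'$.
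\end{proof}

We next study how to shrink a valid set. Let $V'=V\setminus\{u,v\}$. For $X\subseteq V'$, let $W(X)$ be the set of stubs in $W$ whose mates lie at vertices of $X$. An inner stub belongs to no $W(X)$. Call $U\subseteq W$ \emph{loop-free} if it does not contain both stubs of an inner edge. For such $U$, the cut of $X\cup\{u\}$ in $G_U$ has size
\begin{equation}\label{eq:cut}
  f_U(X)=c(X)+|U|-2\,|U\cap W(X)|.
\end{equation}
Here $c(X)$ does not depend on $U$, and $c(X)\ge k$ for $X\ne\varnothing$. The set $U$ is valid if and only if $f_U(X)\ge k$ for all $X\subseteq V'$. As a cut function, $f_U$ is submodular:
\[
  f_U(X\cap Y)+f_U(X\cup Y)\le f_U(X)+f_U(Y).
\]

\begin{lemma}\label{lem:shrink}
Let $k\ge1$, and let $U$ be valid and loop-free with $|U|>k$. Put $B=\{b\in U: U-b\text{ is valid}\}$ and $A=U\setminus B$.
\begin{enumerate}
\item[(i)] $|B|\ge|U|/2$.
\item[(ii)] Suppose that $|B|=|U|/2$ and $|U|\ge3$. There is a set $F\subseteq W\setminus U$ with $|F|\le k-|U|/2$ and the following property. For each $p\in W\setminus(U\cup F)$ there is $a\in A$ such that $U-a-b+p$ is valid and loop-free for all $b\in B$.
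\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=f_U$, and call $X\subseteq V'$ \emph{tight} if $f(X)=k$. By submodularity, the tight sets are closed under union and intersection. Removing a stub $b$ from $U$ raises $f(X)$ by one if $b\in W(X)$, and lowers it by one otherwise. Hence $b\in B$ if and only if $b\in W(X)$ for every tight $X$.

If there is no tight set, then $B=U$. Otherwise, let $X_0$ be the smallest tight set, so that $B=U\cap W(X_0)$. It is nonempty, since $f(\varnothing)=|U|>k$. Then \eqref{eq:cut} gives $k\ge k+|U|-2|B|$, which proves (i).

In (ii) we have $|A|=|B|\ge2$, and $X_0$ exists. Let $X_1$ be the union of all tight sets $X$ with $A\cap W(X)=\varnothing$. It is tight, and $U\cap W(X_1)=B$. So $c(X_1)=k$ by \eqref{eq:cut}, and the set $F=W(X_1)\setminus U$ has at most $k-|B|$ elements. Fix $p\in W\setminus(U\cup F)$.

\spara{Case 1: $p$ is inner.}
If its mate is in $U$, then the mate lies in $A$, and we take it as $a$. Otherwise take any $a\in A$. For every $b\in B$, the set $U-a-b+p$ is loop-free. Starting from the valid set $U-b$, removing $a$ lowers each value in \eqref{eq:cut} by at most one, and adding $p$ raises it by one. So $U-a-b+p$ is valid.

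\spara{Case 2: the mate of $p$ lies at a vertex $y\in V'$.}
Now all the sets $U-a-b+p$ are loop-free. Call $a\in A$ \emph{blocked} if $U-a-b+p$ is invalid for some $b\in B$. We claim that a blocked $a$ has a \emph{witness}, namely a set $X\ni y$ of one of two types:
\begin{enumerate}
\item[(I)] $X$ is tight and $a\notin W(X)$;
\item[(II)] $f(X)=k+2$ and $U\cap W(X)=A-a$.
\end{enumerate}

To prove the claim, take $X$ with $f_{U-a-b+p}(X)<k$. Since $f_{U-b}(X)\ge k$, removing $a$ and adding $p$ must both lower the value. Thus $a\notin W(X)$, $y\in X$, and $f_{U-b}(X)\le k+1$. If $b\in W(X)$, then $X$ is of type (I). So assume $b\notin W(X)$, which gives $f(X)\le k+2$.

If $X\cap X_1\ne\varnothing$, then $U\cap W(X\cap X_1)\subseteq B-b$, and \eqref{eq:cut} gives $f(X\cap X_1)\ge k+2$. By submodularity $X\cup X_1$ is tight, so it is a witness of type (I). If $X\cap X_1=\varnothing$, then $B\cap W(X)=\varnothing$, and
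\[
  k+2\ge f(X)=c(X)+2\,|A\setminus W(X)|\ge k+2.
\]
Equality shows that $X$ is of type (II). This proves the claim.

Suppose that every $a\in A$ is blocked. If all of them have witnesses of type (I), the intersection $X$ of these witnesses is tight, contains $y$, and has $A\cap W(X)=\varnothing$. Then $y\in X_1$ and $p\in F$, a contradiction.

So some $a$ has a witness $Y$ of type (II). Take $a'\in A-a$ and a witness $X$ for $a'$. The set $X\cap Y$ contains $y$, and $U\cap W(X\cap Y)\subseteq A-a-a'$. By \eqref{eq:cut}, $f(X\cap Y)\ge k+4$, and therefore
\[
  f(X\cup Y)\le f(X)-2.
\]
If $X$ is of type (I), this contradicts the validity of $U$. If $X$ is of type (II), then $X\cup Y$ is tight and $B\cap W(X\cup Y)=\varnothing$, which contradicts the description of $B$. Hence some $a\in A$ is not blocked.
\end{proof}

\subsection{Making two placements agree}

Let $G_1,G_2$ be $k$-edge-connected placements, with $k\ge1$. Let $W_i$ be the set of stubs at $u$ or $v$ in $G_i$. Both sets have size $d(u)+d(v)$. In the next lemma we identify them with one set $W$ by an arbitrary bijection.

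\begin{lemma}\label{lem:common}
Let $k\le s\le|W|/2$, and assume that $s\ge2$ or $|W|=2$. Then some subset of $W$ of size $s$ is valid for both $G_1$ and $G_2$.
\end{lemma}

\begin{proof}
Each $G_i$ has a linkage, by Fact~\ref{fact:valid}. An inner edge is a whole component of $G_i^\circ$, so adding all inner edges to the linkage still gives a matching. Extend it arbitrarily to a matching with $\lfloor|W|/2\rfloor$ pairs. Fact~\ref{fact:two} gives a set $U$ of size $\lfloor|W|/2\rfloor$ that is valid and loop-free for both placements. We show that, as long as $|U|>s$, there is such a set with one element fewer.

In that situation $|U|\ge3$, $|U|>k$, and $|W|\ge2|U|>2k$. Apply Lemma~\ref{lem:shrink} to $G_1$ and $G_2$, obtaining $B_1$ and $B_2$. If they share an element, remove it from $U$. Otherwise, by part (i), they partition $U$ into halves. Part (ii) then gives sets $F_1,F_2$ with
\[
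  |F_1|+|F_2|\le2k-|U|<|W\setminus U|.
\]
Choose $p\in W\setminus(U\cup F_1\cup F_2)$, and let $a_i$ be the element that part (ii) provides for $G_i$. We have $a_1\in U\setminus B_1=B_2$ and $a_2\in B_1$. So $U-a_1-a_2+p$ is valid and loop-free for both placements.
\end{proof}

\begin{lemma}\label{lem:merge}
Suppose that $d(u),d(v)\ge2$ or that $d(u)=d(v)=1$. Suppose that exactly $r\ge1$ stubs lie at $u$ in one of $G_1,G_2$ and at $v$ in the other. With at most $17kr$ exchanges in the two placements together, all preserving $k$-edge-connectivity, we can lower the number of disagreements by $r$.
\end{lemma}

\begin{proof}
Assume $s=d(u)\le d(v)$, and note that $s\ge k$. Identify $W_1$ with $W_2$ by a bijection that fixes $W_1\cap W_2$ pointwise and matches as many of the other stubs as possible with stubs at the same vertex. Let $S_i\subseteq W$ be the set at $u$ in $G_i$. By the choice of bijection, one of $S_1\setminus S_2$ and $S_2\setminus S_1$ lies inside $W_1\cap W_2$. These two sets have equal size, so $|S_1\setminus S_2|\le r$.

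We claim that some $S$ of size $s$ is valid for both placements and has $|S\setminus S_1|\le2k$. If $s<2k$, this follows from Lemma~\ref{lem:common}. If $s\ge2k$, take a linkage in each placement, and let $P,Q$ be the sides of a bipartition of their union, omitting uncovered stubs. Then $|P|,|Q|\le2k\le s\le|W|-s$. Start from $(S_1\cup P)\setminus Q$. If it is too large, delete elements outside $P$, and if it is too small, add elements outside $Q$. The resulting set $S$ separates both linkages. Also $S\setminus S_1\subseteq P$ or $S_1\setminus S\subseteq Q$, which proves the claim.

By Lemma~\ref{lem:move}, we can move $S_1$ to $S$ in at most $8k$ exchanges, and $S_2$ to $S$ in at most $8k+r$. The total is at most $17kr$. Afterwards the placements agree on $W_1\cap W_2$. They disagree, as before, on the stubs that lie in only one of $W_1,W_2$, and no other stub has moved.
\end{proof}

\subsection{Moving leaves}

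Let $\Gamma$ be a multigraph and $K$ a set of its stubs. Write $K_v$ for the stubs of $K$ at $v$. An edge is \emph{intact} for $K$ if it has no stub in $K$. Call $K$ \emph{admissible} if no edge has both stubs in $K$ and the intact edges form a connected spanning subgraph. Equivalently, moving each stub of $K$ to its own new leaf gives a connected multigraph. A \emph{shift at $v$} replaces one stub of $K_v$ by a stub at $v$ outside $K$.

\begin{lemma}\label{lem:leaves}
Let $L,L^*$ be admissible, with $|L_v|=|L^*_v|$ for all $v$, and let $g=|L|$. Then $L$ can be turned into $L^*$ by at most $5g$ shifts through admissible sets.
\end{lemma}

\begin{proof}
Attach a new root $q$ to some vertex by one edge. This edge is a bridge, so the admissible sets do not change. In an orientation, each edge has a head stub and a tail stub. Say that an orientation \emph{supports} $K$ if every stub of $K$ is a head and every vertex is reachable from $q$ along intact arcs. A supported set is admissible. Conversely, given an admissible set and a spanning tree of intact edges, we get a supporting orientation as follows. Direct the tree away from $q$, direct each non-intact edge toward its stub in the set, and direct the other edges freely.

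\spara{Setup.}
Choose a spanning tree $T$ that is intact for $L$. Choose a spanning tree $T^*$ that is intact for $L^*$ and contains all edges of $T$ that are intact for $L^*$. Build an orientation $O^*$ supporting $L^*$ from $T^*$. Build an orientation $O$ supporting $L$ from $T$, directing the free edges as in $O^*$. For $v\ne q$, let $e_v$ be the edge of $T^*$ from the parent of $v$ to $v$.

We modify $O$ and a set $K$, initially $L$, so that $O$ always supports $K$. From now on, ``intact'', ``head'', and ``tail'' refer to the current $K$ and $O$. An edge is \emph{correct} if it is directed as in $O^*$, and \emph{wrong} otherwise. An initially wrong edge outside $T^*$ either meets $L$, or lies in $T\setminus T^*$ and so meets $L^*$. Hence there are at most $2g$ such edges. We will often use the following observation:
\begin{equation}\label{eq:obs}
  \text{$L^*$ contains no head of a wrong arc and no stub of an edge of $T^*$.}
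\end{equation}

If an intact directed path leads from $q$ to $x$, then deleting other arcs that enter $x$ does not affect reachability. In particular, let $e$ be an arc from $y$ to $x$ whose head is in $K$, and suppose that $y$ is reachable by an intact path avoiding $x$. We can then \emph{restore} $e$, by shifting from its head to the head of an intact arc entering $x$. Such an arc exists because $x$ is reachable, and $O$ supports the new set.

\spara{Invariants.}
Some vertices are declared \emph{settled}, and they satisfy $K_v=L_v^*$. We keep a set $R\ni q$ of settled vertices that induces a subtree of $T^*$ whose edges are correct. These edges are intact by \eqref{eq:obs}. Initially $R=\{q\}$, and only $q$ is settled.

The procedure runs in phases, each of which adds one vertex to $R$. During a phase we keep a directed path $P=(v_1,\dots,v_t)$ outside $R$ whose arcs are intact and wrong. The parent of $v_1$ is in $R$, and $e_{v_1}$ is intact and correct. So each $v_i$ is reachable through $R$, $e_{v_1}$, and $P$.

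\spara{Starting a phase.}
Choose $v_1\notin R$ with parent in $R$, and set $P=(v_1)$. If $e_{v_1}$ is wrong, then it enters $R$. It is intact by \eqref{eq:obs} and is not needed for reachability, so we reverse it. If it is correct but not intact, we restore it. Then we repeat the next two steps, with $v=v_t$ the last vertex of $P$.

\spara{Step 1.}
If a wrong arc leaves $v$, go to Step 2. Otherwise, all stubs of $L_v^*$ are heads. Turn $K_v$ into $L_v^*$ with $|K_v\setminus L_v^*|$ shifts, and declare $v$ settled. By \eqref{eq:obs}, the arc through which we reach $v$ stays intact, so $O$ supports $K$ throughout.

If $t=1$, add $v$ to $R$ and end the phase. If $t>1$, then $e_v$ is correct and intact, and it is not the arc by which $P$ enters $v$. Reverse it. Now a wrong arc leaves $v$.

\spara{Step 2.}
Choose a wrong arc $e$ from $v$ to a vertex $x$.
\begin{enumerate}
\item[(a)] If $x$ is neither in $R$ nor on $P$, restore $e$ if necessary, and append $x$ to $P$.
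\item[(b)] If $x=v_i$, reverse the cycle $v_i,\dots,v_t,v_i$, which may be a loop. If the old head of $e$ is in $K$, shift from it to the other stub of the cycle at $v_i$, which is now a head. Truncate $P$ to $(v_1,\dots,v_i)$.
\item[(c)] If $x\in R$, then $e$ is intact by \eqref{eq:obs}. Reverse the path $v_1,\dots,v_t,x$, and truncate $P$ to $(v_1)$.
\end{enumerate}
In (b) and (c), the vertex $x$ stays reachable. The other vertices of the reversed cycle or path are reachable from $x$ along its intact arcs. No other arc has changed, so $O$ still supports $K$. By \eqref{eq:obs}, no part of the procedure makes a shift at a vertex that is already settled. Thus the invariants hold.

\spara{Termination.}
An edge outside $T^*$ is never made wrong. Each use of (b) corrects such an edge, since $T^*$ has no cycle. So does each use of (c), since the reversed path forms a cycle with $e_{v_1}$ and a tree path in $R$. Hence (b) and (c) occur at most $2g$ times in total. As (a) lengthens $P$, every phase ends. Finally $R$ contains all vertices, and $K=L^*$.

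\spara{Number of shifts.}
Shifts occur only at vertices $x$ with $L_x\ne\varnothing$, and there are at most $g$ of these. Let $w_x$ count the initially wrong edges whose head in $O^*$ is at $x$. No edge with its $O^*$-head at $x$ is made wrong before $x$ is settled. One of them is corrected whenever (b) makes a shift at $x$, and whenever a truncation removes $x$ from $P$.

An arc entering $x$ is restored only when $x$ joins $P$, and between two such events $x$ is removed by a truncation. So at most $w_x+1$ shifts occur at $x$ before we settle it, and settling takes at most $|L_x|$ more. Among the edges counted by $w_x$, only $e_x$ can belong to $T^*$. Therefore the numbers $w_x$ sum to at most $2g+g$ over these vertices, and there are at most $5g$ shifts.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:labels}, it suffices to prove the statement about placements. Exchanges are reversible, so we may modify both placements $G_1,G_2$ until they coincide. We may assume $|V|\ge2$, so that all degrees are at least $k$.

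Apply Lemma~\ref{lem:merge} as long as possible, at a cost of at most $17k$ exchanges per disagreement removed. If $k\ge2$, this removes all disagreements.

Suppose that $k=1$ and that disagreements remain. Each of the stubs concerned lies at a leaf in one placement and at a non-leaf in the other. For a non-leaf $v$, let $L_v$ be the set of stubs that lie at $v$ in $G_2$ and at a leaf in $G_1$. Let $L_v^*$ be the set of those that lie at $v$ in $G_1$ and at a leaf in $G_2$. The degree of $v$ is the same in both placements, so $|L_v|=|L_v^*|$. Let $L$ and $L^*$ be the unions of these sets, and let $g=|L|$. There are $2g$ disagreements.

Call a leaf \emph{active} if it holds different stubs in $G_1$ and $G_2$. The active leaves hold exactly $L$ in $G_1$ and exactly $L^*$ in $G_2$. Form $\Gamma$ by deleting the active leaves, putting $L_v\cup L_v^*$ at $v$, and leaving every other stub where both placements have it. Since $G_1$ and $G_2$ are connected, $L$ and $L^*$ are admissible in $\Gamma$.

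A shift at $v$ is an exchange between $v$ and an active leaf of the same color. By Lemma~\ref{lem:leaves}, at most $5g$ exchanges through connected placements turn $G_1$ into $G_2$, up to a color-preserving permutation of the active leaves. At most $g$ exchanges between leaves undo this permutation, and they preserve connectivity. The total number of exchanges is at most $17(N-2g)+6g\le17N$.

Linkages and validity can be computed by maximum flow, and each smaller set in Lemma~\ref{lem:common} can be found by trying all choices of at most three stubs. The procedure of Lemma~\ref{lem:leaves} has polynomially many steps. So the construction takes polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Take placements $G_1,G_2$ as in Fact~\ref{fact:labels}. Suppose that some stub lies at $u$ in one and at $v\ne u$ in the other, with $d(u)\le d(v)$. Identify $W_1$ and $W_2$ with a set $W$ by a bijection that fixes their common stubs. By hypothesis, $d(u)=\lfloor|W|/2\rfloor$.

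In the simple graph $G_i$, the $u$--$v$ paths of length one or two are edge-disjoint. Let $j$ be their number. Each of them meets every $u$--$v$ cut in exactly one edge, so deleting their edges leaves at least $k-j$ edges in every such cut. By Menger's theorem, they extend to a family of at least $k$ edge-disjoint $u$--$v$ paths. Pair the two end stubs of each path. Extend these pairs to a matching $M_i$ that pairs every stub at $u$ with a stub at $v$.

Every set $S$ that separates $M_i$ is valid for $G_i$, and it also gives a simple graph. Indeed, a loop could arise only by putting both stubs of the edge $(u,v)$ at one vertex. Parallel edges could arise only by putting the two stubs that lead to a common neighbor at one vertex. All these pairs belong to $M_i$.

By Fact~\ref{fact:two}, some set $U$ of size $d(u)$ separates $M_1$ and $M_2$. It consists of one stub from each pair of $M_i$ and nothing else. We can therefore reach it in $G_i$ by at most $d(u)$ exchanges within pairs of $M_i$, through simple $k$-edge-connected graphs. Afterwards the placements agree on $W_1\cap W_2$, and no new disagreement has appeared. Each round costs at most $2\Delta$ exchanges, and at most $2\delta(G,H)$ rounds are needed.
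\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
If a word contains both $\mathsf l$ and $\mathsf r$, then, read cyclically, it has a factor $\mathsf r\,\mathsf s\cdots\mathsf s\,\mathsf l$, possibly with no $\mathsf s$. If this factor occupies positions $i,\dots,j$, the path $u_i,v_{i+1},\dots,v_{j-1},u_j$ is a component that avoids $q$. For the word $\mathsf s^n$, the cycle $v_1,\dots,v_n$ is such a component.

Now take a word in $\{\mathsf l,\mathsf s\}^n$ other than $\mathsf s^n$. At a letter $\mathsf l$, the vertex $v_i$ is adjacent to $q$, and $u_i$ is adjacent to $v_{i-1}$. At a letter $\mathsf s$, the vertex $u_i$ is adjacent to $q$, and $v_i$ is adjacent to $v_{i-1}$. So the multigraph is connected. The case of $\{\mathsf r,\mathsf s\}^n$ is symmetric. This proves the description of $\Z_1$.

Let $\mathcal A\subset\Z_1$ be the set of words that contain $\mathsf l$. It has $2^n-1$ elements and uniform measure $\pi(\mathcal A)=1/2$. A word with $j$ letters $\mathsf l$ has $j$ edges that join some $u_i$ to color $i-1$, and no state of $\Z_1\setminus\mathcal A$ has such an edge. So the chain can leave $\mathcal A$ only from words with $j\le n/4$. Writing $\tau$ for its transition matrix and using Hoeffding's inequality, we get
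\[
  \Phi(\mathcal A)=\frac{1}{\pi(\mathcal A)}\sum_{G\in\mathcal A,\;H\notin\mathcal A}\pi(G)\,\tau(G,H)
  \le\frac{\sum_{1\le j\le n/4}\binom nj}{2^n-1}
  \le2^{-n}\sum_{0\le j\le n/4}\binom nj
  \le e^{-n/8}.
\]
For any set with $\pi(\mathcal A)\le1/2$, the mixing time is at least $1/(4\Phi(\mathcal A))$~\cite[Section~7.2]{levin}. The bound follows.
\end{proof}

\end{document}
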